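# Inferring non-homogeneous dynamic networks with few replicates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic Bayesian networks are usually inferred by assuming that the same rules govern every transition. We ask how many replicate time series are needed when the transition law of each gene may instead change at every time point, with no relation between successive laws.

The answer is four. Suppose that each of $p$ genes has a bounded number of regulators and takes its values in a finite set or in $[0,1]$. Suppose also that the transitions have densities bounded above and below, that they are Lipschitz in the continuous case, and that the time-averaged strength of each edge is bounded below. Then four independent replicates of length $O(\log p)$ determine the graph with high probability, without faithfulness or mixing conditions. With three replicates, however long, all graphs of bounded in- and out-degree can produce exactly the same distribution of the data. The threshold is three for stable linear Gaussian networks with unrestricted intercepts, and two for binary networks whose regulations keep their signs.

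For $k$ expression levels and in-degree $d$, under a prediction gap $\Delta$ and a bound $\tau$ on the forgetting time, we also give a procedure which needs about $k^{6d}\log p/(m^7\Delta^8)$ time points with $4\le m\le k^d$ replicates. For fixed $k$, this is minimax optimal up to factors polynomial in $d$, $\tau$ and $\log(1/\Delta)$, provided that $d\ge2$, $\tau\ge d+3$, $\Delta\lesssim 1/d$ and $p\gtrsim d^2$.

## Introduction

A Dynamic Bayesian Network (DBN) describes how the expression level of each gene depends on a few regulators at the previous time point [5]. The aim is to find these regulators from $n$ transitions when the number $p$ of genes is much larger than $n$.

Lèbre [10] developed a theory of minimal DBNs which allows the transition laws to depend on time. Her inference procedure, however, assumes *homogeneity*, so that successive transitions can serve as repeated measurements. She observes that this assumption may well fail, and regards it as unavoidable unless each time point is measured several times. This leaves open how many measurements are needed. With $k$ expression levels and $d$ regulators, one transition table has $k^d$ rows, and one might expect the number of replicates to grow accordingly.

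**Non-homogeneous networks.** Later work relaxed homogeneity by modelling the variation over time. The parameters may be piecewise constant [11, 12, 13], switch between recurring hidden states [15], or vary smoothly [4, 9, 14]. In each case many time points share nearly the same law. Another possibility is to draw the parameters at random, independently of the regressors [8] or independently from one mechanism to another [7]. In the latter setting, Guo et al. [7] identify causal graphs from two observations per environment. Such independence excludes an environment, like the cell cycle, which modifies several mechanisms together.

**Many small samples.** The work mathematically closest to ours is that of Canonne, Diakonikolas, Kane and Stewart [2]. They test, from i.i.d. data, whether two binary variables are independent given a third variable with $K$ values. Like kernel tests of independence [6], their statistic has degree four. Their lower bound matches three moments and hides rare values of the conditioning variable among frequent ones. At distance $\varepsilon$, their optimal sample size contains the term $K^{6/7}\varepsilon^{-8/7}$. We use these ideas, and the exponents $6,7,8$ below have the same origin.

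Recovering a network raises further difficulties. The time points are dependent, and hard instances must be generated by a sparse DBN in which every gene is observed. Moreover, a candidate set of regulators must be tested against a whole competing set, which itself has $k^d$ configurations. Applied formally to such a comparison, the corresponding term in the large-alphabet bound of [2] gives $k^{8d}$. We introduce a score which never conditions on both sets at once and attains the optimal $k^{6d}$.

**Number of replicates.** We impose no relation between the laws of different transitions, apart from uniform bounds and a common sparse graph whose edges are active on average. Under the assumptions of Sections 1 and 2, the minimal number of replicates depends neither on $p$ nor on $d$.

| Transition laws | Replicates |
|---|---|
| general regular transitions, discrete or continuous | 4 |
| stable linear Gaussian, with varying coefficients, intercepts and variances | 3 |
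| regular and binary, each regulation keeping its sign | 2 |

At these values $O(\log p)$ time points suffice. With one replicate fewer, no length suffices in the worst case. We then determine, for discrete data, how replicates can be exchanged for time points.

Section 1 sets out the model and Section 2 establishes the three thresholds. Section 3 describes a procedure for any $m\ge4$, and Section 4 shows that its sample size is nearly optimal. Proofs are in the Appendix.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $P=\{1,\dots,p\}$ | set of genes, $p\ge2$ |
| $n$, $m$ | numbers of transitions and of replicates |
| $X^i_{t,r}$ | level of gene $i$ at time $t$ in replicate $r$ |
| $X^S_t$ | levels of the genes of $S$ at time $t$ in a generic replicate |
| $\mathcal G$, $\mathrm{pa}(i)$ | regulation graph, parents of gene $i$ |
| $d$ | bound on the number of parents, $d\ge1$ |
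| $K=k^d$ | number of configurations of $d$ genes with $k$ levels |

## 1 A non-homogeneous DBN representation

### 1.1 Background

Expression levels lie in $\mathcal X$, which is either $\{0,\dots,k-1\}$ with $k\ge2$, or $[0,1]$. Densities are taken with respect to the uniform probability $\lambda$ on $\mathcal X$. A *network* is a collection of conditional densities $f_{i,t}$. It defines a time series $(X_0,\dots,X_n)$ with density
$$\prod_{i\in P}f_{i,0}(x_0^i)\ \prod_{t=1}^n\prod_{i\in P}f_{i,t}(x^i_t\mid x_{t-1}).$$
This is the factorization of [10]: the process is first-order Markovian, and the genes are conditionally independent given the past. We observe $m$ independent copies of the whole series, all generated by the same network.

The graph $\mathcal G$ has an edge $j\to i$ if, for some $t\ge1$, the law $f_{i,t}(\cdot\mid x)$ depends on $x^j$. Cycles and self-loops are allowed. Throughout, $|\mathrm{pa}(i)|\le d$ for all $i$.

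We represent conditional laws by vectors. In the finite case, $\phi(y)\in\mathbb R^k$ is the indicator vector of $y$. In the continuous case, $\phi(y)=\mathbf 1_{[y,1]}\in L^2[0,1]$. In both cases $\|\phi(y)\|\le1$ and $\|\phi(y)-\phi(y')\|^2\le2$. Put
$$\mu_{i,t}(x)=\int\phi(y)\,f_{i,t}(y\mid x)\,\lambda(dy).$$
This is the conditional probability vector, or the conditional distribution function, of $X^i_t$. It determines the conditional law, so regulation need not act through the mean.

### 1.2 Regular networks

Fix $\kappa\ge1$ and $0<\Delta\le1$.

**Assumption 1 (regular transitions).** For all $i$ and all $t\ge0$, we have $\kappa^{-1}\le f_{i,t}\le\kappa$. If $\mathcal X=[0,1]$, we also have $\|\mu_{i,t}(x)-\mu_{i,t}(x')\|\le\kappa\max_j|x^j-x'^j|$.

Let $x^{j\to u}$ be the vector $x$ with coordinate $j$ replaced by $u$, and define
$$s_{ij,t}=\iint\|\mu_{i,t}(x)-\mu_{i,t}(x^{j\to u})\|^2\,\lambda^{p}(dx)\,\lambda(du).$$

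**Assumption 2 (mean strength).** Every edge $j\to i$ satisfies $\frac1n\sum_{t=1}^n s_{ij,t}\ge\Delta$.

An edge may thus be switched off, change sign or change shape at any step. The changes may be coordinated across genes and times, as they would be under an unobserved environment common to the replicates.

**Definition 1.** For a class of networks described by constants $(d,\kappa,\Delta)$, we say that *$m$ replicates suffice* if the following holds. For all values of these constants, there are an estimator and a number $C$, depending only on them and on $\mathcal X$, such that for all $p$ and all $\alpha\in(0,1/2]$,
$$n\ge C\log(p/\alpha)\quad\Longrightarrow\quad\mathbb P(\hat{\mathcal G}=\mathcal G)\ge1-\alpha$$
for every network of the class.

## 2 The minimal number of replicates

### 2.1 Four replicates

**Theorem 1.** *For the networks satisfying Assumptions 1 and 2, four replicates suffice.*

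Suppose that two replicates agree at time $t-1$ on all regulators of gene $i$ except $j$. Their difference at time $t$ is then an unbiased measurement of the current effect of $j$. These measurements may cancel when averaged over time. A second pair of replicates in the same configuration gives an independent measurement of the same effect, and the product of the two estimates its square. Squares do not cancel. The argument works conditionally on the past, which is why no mixing condition is needed.

### 2.2 Three replicates

Let $\mathfrak G_{p,d}$ be the set of directed graphs on $P$ whose in-degrees and out-degrees are at most $d$.

**Theorem 2.** *There is a constant $c_0>0$, depending only on $\mathcal X$, with the following property. For all $p$, $d$ and $n\ge2d$, one can attach to each $\mathcal G\in\mathfrak G_{p,d}$ a random network such that:*

1. *it always has graph $\mathcal G$, and satisfies Assumptions 1 and 2 with $\kappa=3$ and $\Delta=c_0/(4d)$;*
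2. *the marginal law of three replicates from this random network does not depend on $\mathcal G$.*

*Consequently, for every estimator using $m\le3$ replicates, there is such a network on which it is correct with probability at most $1/|\mathfrak G_{p,d}|$.*

Under the common law, all genes and all time points are independent. Triplicates from any graph of bounded degree can therefore look exactly like triplicates from unrelated genes.

### 2.3 Restricted transition laws

Consider first the auto-regressive model of [10], now with all parameters depending on time:
$$X_0=B_0+\varepsilon_0,\qquad X_t=A_tX_{t-1}+B_t+\varepsilon_t\in\mathbb R^p .$$
The $\varepsilon^i_t$ are independent centered Gaussian variables, whose variances may depend on $(i,t)$ and lie in $[\kappa^{-1},\kappa]$. The matrices $A_t=(a_{ij,t})$ have operator norm at most $1-1/\kappa$, and the vectors $B_t$ are unrestricted. There is an edge $j\to i$ if some $a_{ij,t}$ is non-zero, and we then require $\frac1n\sum_ta_{ij,t}^2\ge\Delta$. The in-degree is at most $d$.

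**Proposition 1 (linear Gaussian networks).** *In this model three replicates suffice. For fixed $(d,\kappa,\Delta)$, the estimator can be computed in $O(np^2)$ operations. With two replicates, if $\kappa\ge2$ and $\Delta\le1/100$, the worst-case error probability of every estimator is at least $1/2-o(1)$ as $n\to\infty$.*

As in [10], the estimator first reduces the search space with low order scores. Here this reduction does not rely on faithfulness.

Next, call a binary network *sign-constant* if, for each edge $j\to i$, the difference $f_{i,t}(1\mid x^{j\to1})-f_{i,t}(1\mid x^{j\to0})$ is either non-negative for all $(t,x)$ or non-positive for all $(t,x)$. The signs need not be known.

**Proposition 2 (constant signs).** *For the sign-constant binary networks satisfying Assumptions 1 and 2, two replicates suffice. With one replicate, if $\kappa\ge3$ and $\Delta\le c_0$, the worst-case error probability of every estimator is at least $1/2$.*

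## 3 A procedure for any number of replicates

In Sections 3 and 4, $\mathcal X$ has $k$ elements. We replace Assumptions 1 and 2 by two conditions which allow deterministic transitions and rare configurations. For $S\subseteq P$, put
$$\Delta_{i,t}(S)=\mathbb E\big\|\mu_{i,t}(X_{t-1})-\mathbb E[\mu_{i,t}(X_{t-1})\mid X^S_{t-1}]\big\|^2 .$$
This is the excess quadratic loss incurred by predicting gene $i$ from the genes of $S$ only.

**Assumption 3 (prediction gap).** If $|S|\le d$ and $S\not\supseteq\mathrm{pa}(i)$, then $\frac1n\sum_{t=1}^n\Delta_{i,t}(S)\ge\Delta$.

**Assumption 4 (forgetting).** For every time $s$ and all states $x,x'$, the two chains started at time $s$ from $x$ and $x'$ can be coupled so that, for each gene, the expected number of times $t\ge s$ at which they differ at this gene is at most $\tau$.

Assumption 4 follows from Dobrushin's condition. Suppose that, for all $(i,t)$, the largest total variation changes of $f_{i,t}$ caused by the individual genes sum to at most $1-1/\tau$. If each gene is coupled maximally at each step, its probability of disagreement after $h$ steps is at most $(1-1/\tau)^h$.

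The finite-state networks of Theorem 2 satisfy Assumptions 3 and 4 with $\Delta=c_0/(4d)$ and $\tau=2$. Four replicates therefore remain necessary.

### 3.1 Step 1: comparing two sets of regulators

Let $m\ge4$ and $q=\lfloor m/2\rfloor$. Form two disjoint halves of $q$ replicates each. Fix a gene $i$, two sets $S,T$ of at most $d$ genes, and a time $t$.

In the first half, let $Y_r=\phi(X^i_{t,r})$. Group the replicates according to the value of $X^S_{t-1,r}$, and let $e_r$ be $Y_r$ minus the mean of its class. Then regroup these residuals according to $T$. For $v\in\mathcal X^T$, put
$$E_v=\sum_{r:\,X^T_{t-1,r}=v}e_r,\qquad N_v=\#\{r:X^T_{t-1,r}=v\}.$$
Define $E'_v$ and $N'_v$ in the same way from the second half. With the convention $0/0=0$, the score is
$$U_t=\sum_v\frac{\langle E_v,E'_v\rangle}{\max(N_v,N'_v)},\qquad \bar U_i(S,T)=\frac1n\sum_{t=1}^nU_t. \tag{1}$$
It measures whether $T$ explains the same residual pattern in both halves.

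### 3.2 Step 2: selecting the parents

For each gene $i$, start from $S=\emptyset$. Go through the non-empty sets $T$ of at most $d$ genes, in order of non-decreasing size. Replace $S$ by $T$ whenever $\bar U_i(S,T)>\theta$. The final set $S$ is the estimate of $\mathrm{pa}(i)$.

### 3.3 Choice of the threshold

We take
$$\Lambda=\log_2\frac{12K}{\Delta^2},\qquad\theta=\frac{q^4\Delta^4}{256\,\Lambda\,(K+q)^3}. \tag{2}$$

**Theorem 3.** *There is an absolute constant $C$ such that, under Assumptions 3 and 4 and for every $m\ge4$, the procedure returns $\mathcal G$ with probability at least $1-\alpha$ whenever*
$$nm\ \ge\ C\,d^3\tau^2\Lambda^2\;\frac{(1+K/m)^6}{\Delta^8}\,\log\frac p\alpha .$$

### 3.4 Complexity of the algorithm

Scores are evaluated only when Step 2 calls for them, hence at most $p(p+1)^d$ times. With hashing, each evaluation takes $O(nm(d+k))$ operations. The number of sets visited is that of an exhaustive search in a homogeneous DBN.

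## 4 Optimality

**Theorem 4.** *There are constants $c,C>0$, depending only on $k$, with the following property. Let $d\ge2$, $\tau\ge d+3$, $\Delta\le c/d$, $p\ge Cd^2$ and $n\ge Cd$. Suppose that an estimator returns $\mathcal G$ with probability at least $1/2$ for every network satisfying Assumptions 3 and 4. Then $nm\ge c\log p$. If moreover $m\le K$, then*
$$nm\ \ge\ c\,d^{-7}\;\frac{(K/m)^6}{\Delta^8}\,\log p .$$

In this range of parameters, for fixed $k$ and $4\le m\le k^d$, Theorems 3 and 4 show that the required length is
$$n\ \approx\ \frac{k^{6d}\log p}{m^7\,\Delta^8},$$
up to factors polynomial in $d$, $\tau$ and $\log(1/\Delta)$. For $m\ge k^d$, the required total number of measurements $nm$ is of order $\log p$, up to factors polynomial in $d$, $\tau$ and $1/\Delta$.

## 5 Discussion and conclusion

For sparse regular networks, homogeneity can be replaced by a fixed number of replicates. Four replicates are too few to estimate any single transition law, yet they recover the graph from a logarithmic number of time points. Three replicates cannot do so without further restrictions, such as linear Gaussian transitions or constant signs.

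Replicates and time points are also far from interchangeable. In the range described in Section 4, the worst-case difficulty is governed by $nm^7$ rather than by the total number $nm$ of measurements.

These results have limits. The replicates must be followed over time and must share their transition laws. Measurement error and replicate-specific hidden regulators are not covered. The estimators use the constants of the class, the numerical constants are large, and we report no experiments. Finally, the networks of Theorem 4 contain deterministic transitions, so the optimal dependence on $d$ under Assumption 1 remains open.

# APPENDIX

## A Proofs

We use three standard inequalities.

- *Azuma–Hoeffding.* If the increments of a martingale lie, conditionally on the past, in intervals of lengths $b_l$, then a deviation of size at least $x$ has probability at most $2\exp(-2x^2/\sum b_l^2)$.
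- *Gaussian concentration.* If a Gaussian vector has covariance at most $\sigma^2I$, then an $L$-Lipschitz function of it deviates from its mean by at least $x$ with probability at most $2\exp(-x^2/(2\sigma^2L^2))$.
- *Fano.* Given $L$ equally likely laws $\mathbb P_u$ and any law $\mathbb P_0$, the index $u$ can be identified with probability at most $(\max_u\mathrm{KL}(\mathbb P_u\|\mathbb P_0)+\log2)/\log L$.

We write $\mathcal F_t$ for the $\sigma$-field generated by all replicates up to time $t$, with $\mathcal F_{-1}$ trivial.

### A.1 Lemmas 1 to 5 and proofs

The first lemma is a form of the selection rule of Bresler, Mossel and Sly [1].

**Lemma 1.** *Let scores $Q(i,j,R)$ be given for $|R|\le2d-1$ and $j\notin R$. Suppose that, for some $\theta_0$,*

- *$|Q(i,j,R)|<\theta_0$ whenever $\mathrm{pa}(i)\subseteq R$;*
- *$|Q(i,j,R)|>\theta_0$ whenever $j\in\mathrm{pa}(i)\subseteq R\cup\{j\}$.*

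*Accept a set $S$ of at most $d$ genes if $|Q(i,j,R)|<\theta_0$ for all such pairs $(j,R)$ with $R\supseteq S$. Then $\mathrm{pa}(i)$ is the smallest accepted set. This remains true if $S$, $R$ and $j$ are restricted to a set of genes containing $\mathrm{pa}(i)$.*

**Proof.** The set $\mathrm{pa}(i)$ is accepted. If $j\in\mathrm{pa}(i)\setminus S$, then $R=(S\cup\mathrm{pa}(i))\setminus\{j\}$ rejects $S$. ∎

The logarithm of the number of triples $(i,j,R)$ is $O(d\log p)$. To prove that $m$ replicates suffice, it is therefore enough to show that each condition of Lemma 1 fails with probability at most $4e^{-cn}$, where $c>0$ depends only on the constants of the class.

**Lemma 2.** *If $\zeta_t$ is $\mathcal F_t$-measurable and $|\zeta_t|\le b$, then*
$$\mathbb P\Big(\Big|\frac1n\sum_{t=1}^n\big(\zeta_t-\mathbb E[\zeta_t\mid\mathcal F_{t-2}]\big)\Big|\ge\epsilon\Big)\le4e^{-n\epsilon^2/(8b^2)} .$$

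**Proof.** The even terms and the odd terms form two martingale difference sequences. Apply Azuma–Hoeffding to each, with deviation $n\epsilon/2$. ∎

A *table* is a probability density on $\mathcal X^2$. The next lemma is a version of the moment matching in [2]. In this version the two factors of the product table are drawn independently, which Theorem 2 requires.

**Lemma 3.** *There are two finitely supported laws $\pi_0,\pi_1$ on tables, and a constant $c_0=c_0(\mathcal X)\in(0,1]$, with the following properties.*

1. *Under $\pi_0$, the table is the product of two independent random densities with the same law $\nu$.*
2. *For $N\le3$, the marginal law of $N$ independent draws from the random table is the same under $\pi_0$ and $\pi_1$.*
3. *All these tables, their marginals and their conditional densities take values in $[1/3,2]$. If $\mathcal X=[0,1]$, the map $\mu(x)=\mathbb E[\phi(y)\mid x]$ is $1$-Lipschitz.*
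4. *Under $\pi_1$, both $\iint\|\mu(x)-\mu(x')\|^2\,d\lambda\,d\lambda$ and $\mathbb E\|\mu(x)-\mathbb E\mu(x)\|^2$ are always at least $c_0$. In the second expression, $x$ follows the first marginal of the table.*

**Proof.** On $[0,1]$, let $\xi(x)=2x-1$. In the finite case, let $\xi(0)=-1$, $\xi(1)=1$ and $\xi=0$ elsewhere. Thus $\int\xi\,d\lambda=0$ and $|\xi|\le1$. Consider the table
$$\Pi_\beta(x,y)=1+\beta_1\xi(x)+\beta_2\xi(y)+\beta_3\xi(x)\xi(y),\qquad\beta=(s\rho,\ s'\rho,\ ss'/16),$$
where $s,s'$ are independent uniform signs, independent of $\rho\ge0$. Under $\pi_0$, take $\rho=1/4$. Under $\pi_1$, take $\rho^2$ uniform on $\{0,1/8\}$.

Under $\pi_0$, the table is $(1+s\xi(x)/4)(1+s'\xi(y)/4)$. This proves 1.

The density of at most three draws is a polynomial of degree at most three in $\beta$. By the sign symmetries, the only monomials with non-zero mean are $1$, $\beta_1^2$, $\beta_2^2$, $\beta_3^2$ and $\beta_1\beta_2\beta_3$. Their means depend only on $\mathbb E\rho^2$, which equals $1/16$ under both laws. This proves 2.

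The table is bilinear in $(\xi(x),\xi(y))$, with corner values $17/16\pm2\rho$ and $15/16$. These lie in $[1/3,2]$. The conditional density of $y$ given $x$ is $1+\xi(y)g(\xi(x))$, where
$$g(u)=\frac{\beta_2+\beta_3u}{1+\beta_1u},\qquad g'(u)=\frac{\beta_3-\beta_1\beta_2}{(1+\beta_1u)^2}.$$
On $[-1,1]$ we have $|g|<2/3$ and $|g'|<1/2$. Since
$$\mu(x)=\int\phi\,d\lambda+g(\xi(x))\int\phi\,\xi\,d\lambda,$$
statement 3 follows.

Under $\pi_1$, we have $|\beta_3-\beta_1\beta_2|=1/16$, so $g$ is strictly monotone. Also $\int\phi\,\xi\,d\lambda\ne0$. Both quantities in 4 are therefore positive for each of the finitely many tables. ∎

**Lemma 4 (mean of the score).** *If $S\supseteq\mathrm{pa}(i)$, then $\mathbb E\bar U_i(S,T)=0$ for every $T$. If $S\not\supseteq\mathrm{pa}(i)$ and Assumption 3 holds, then $\mathbb E\bar U_i(S,\mathrm{pa}(i))\ge2\theta$.*

**Proof.** Fix $t$. When $\max(N,N')\ge1$,
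$$\frac1{\max(N,N')}=\sum_{l\ge1}\frac{\mathbf 1\{N\le l\}\,\mathbf 1\{N'\le l\}}{l(l+1)} .$$
The two halves are independent and identically distributed, so
$$\mathbb EU_t=\sum_v\sum_{l\ge1}\frac{\|g_{v,l}\|^2}{l(l+1)},\qquad g_{v,l}=\mathbb E\big[E_v\mathbf 1\{N_v\le l\}\big]. \tag{3}$$

Write $\mu_r=\mu_{i,t}(X_{t-1,r})$. Let $\bar\mu_r$ be the mean of these vectors over the $S$-class of $r$ in its half. Then $\mathbb E[e_r\mid\mathcal F_{t-1}]=\mu_r-\bar\mu_r$. If $S\supseteq\mathrm{pa}(i)$, this vanishes, so all the $g_{v,l}$ are zero. This proves the first claim.

Now let $T=\mathrm{pa}(i)$ and $g_v=\mathbb EE_v$. We first bound $\sum_v\|g_v\|$ from below, and then account for the truncation in (3).

*The residual signal.* The function $\mu_{i,t}$ depends only on $v=x^T$. Denote its value by $\mu(v)$. Since $\|\mu(v)\|\le1$,
$$\sum_v\|g_v\|\ \ge\ \sum_v\langle\mu(v),g_v\rangle=\mathbb E\sum_r\langle\mu_r,\mu_r-\bar\mu_r\rangle=\mathbb E\sum_r\|\mu_r-\bar\mu_r\|^2 .$$
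For $z\in\mathcal X^S$, let $p_z=\mathbb P(X^S_{t-1}=z)$, and let $n_z$ be the size of class $z$. Let $V_z\le1$ be the total variance of $\mu_{i,t}(X_{t-1})$ given $X^S_{t-1}=z$. Given the $S$-values, the vectors $\mu_r$ within a class are i.i.d. The last expectation therefore equals $\sum_zV_z\,\mathbb E(n_z-1)_+$.

Count the replicates which fall in class $z$ after an earlier replicate has done so. Using $(1-x)^a\le(1+ax)^{-1}$ and $q\ge2$, we get
$$\mathbb E(n_z-1)_+=\sum_{r=1}^qp_z\big(1-(1-p_z)^{r-1}\big)\ \ge\ \sum_{r=1}^q\frac{(r-1)p_z^2}{1+qp_z}\ \ge\ \frac{q^2p_z^2}{4(1+qp_z)} .$$
Moreover $\sum_zp_zV_z=\Delta_{i,t}(S)$ and $\sum_z(1+qp_z)V_z\le K+q$. The Cauchy–Schwarz inequality gives
$$\sum_v\|g_v\|\ \ge\ \mathcal E_t:=\frac{q^2\Delta_{i,t}(S)^2}{4(K+q)} . \tag{4}$$

*The truncation.* Let $\tilde p_v=\mathbb P(X^T_{t-1}=v)$ and $L_v=\lceil2q\tilde p_v+\Lambda\rceil$. For $l\ge L_v$,
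$$\mathbb E\big[N_v\mathbf 1\{N_v>l\}\big]=q\tilde p_v\,\mathbb P\big(\mathrm{Bin}(q-1,\tilde p_v)\ge l\big)\le q\tilde p_v\,e^{q\tilde p_v}2^{-l}\le q\tilde p_v2^{-\Lambda}.$$
Since $\|E_v\|\le\sqrt2N_v$, it follows that $\|g_{v,l}-g_v\|\le\sqrt2\,q\tilde p_v2^{-\Lambda}$.

Put $h_v=\inf_{l\ge L_v}\|g_{v,l}\|$. By (4), $\sum_vh_v\ge\mathcal E_t-\sqrt2\,q2^{-\Lambda}$. Also $\sum_vL_v\le2\Lambda(K+q)$. Keeping only the terms $l\ge L_v$ in (3) and applying Cauchy–Schwarz again, we obtain
$$\mathbb EU_t\ \ge\ \sum_v\frac{h_v^2}{L_v}\ \ge\ \frac{\big(\mathcal E_t-\sqrt2\,q2^{-\Lambda}\big)_+^2}{2\Lambda(K+q)} .$$

*The time average.* By Assumption 3 and Jensen's inequality, the average of the $\mathcal E_t$ is at least $\mathcal E=q^2\Delta^2/(4(K+q))$. Since $K+q\le Kq$, the choice of $\Lambda$ gives $\sqrt2\,q2^{-\Lambda}\le\mathcal E/2$. A second application of Jensen's inequality yields
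$$\mathbb E\bar U_i(S,T)\ge\frac{\mathcal E^2}{8\Lambda(K+q)}=2\theta .\qquad∎$$

**Lemma 5 (concentration of the score).** *Under Assumption 4,*
$$\mathbb P\big(|\bar U_i(S,T)-\mathbb E\bar U_i(S,T)|\ge\theta\big)\le2\exp\Big(-\frac{n\theta^2}{2q(36d\tau)^2}\Big).$$

**Proof.** We first show that changing the data of one replicate changes $U_t$ by at most $12$. Formula (1) makes sense for halves of any sizes, so it is enough to show that inserting one replicate changes $U_t$ by at most $6$. Say that it is inserted in the first half.

Update the denominators first. At most one of them changes, from $M$ to $M+1$. Its old numerator is at most $2M^2$ in absolute value, so this update changes $U_t$ by at most $2$.

Then update the numerators. The new residual has norm at most $\sqrt2$. If its $S$-class had $N$ members, each of their residuals moves by at most $\sqrt2/(N+1)$. The norms of the changes of the $E_v$ therefore sum to at most $2\sqrt2$. As $\|E_v'\|/\max(N_v,N'_v)\le\sqrt2$, this update changes $U_t$ by at most $4$.

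We now use the coupling method for concentration (see [3]). Reveal the $2q(n+1)$ vectors $X_{t,r}$ one replicate after another, in time order within each replicate. Consider the Doob martingale of $\sum_tU_t$.

To compare two values of $X_{s,r}$, couple the future of replicate $r$ as in Assumption 4, and keep the other replicates identical. The score uses at most $2d$ genes at time $t-1$ and one gene at time $t$. The expected number of affected terms $U_t$ is thus at most $(2d+1)\tau$. Each martingale increment lies in an interval of length $12(2d+1)\tau\le36d\tau$. Azuma–Hoeffding and $n+1\le2n$ give the result. ∎

### A.2 Proofs of Theorems 1 to 4

**Proof of Theorem 1.** Put $\Gamma=\kappa^{8d}$. Partition $\mathcal X$ into $b$ cells of equal measure. In the finite case, take singletons and set $\eta=0$. In the continuous case, take intervals and set $\eta=\kappa/b$, with $b$ large enough that
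$$3\Gamma\eta^2\le\frac{\Delta}{16\Gamma}.$$

Fix $(i,j,R)$ as in Lemma 1. Let $W_t$ be the indicator of the following event at time $t-1$:

- for each gene of $R$, the four replicates lie in the same cell;
- for gene $j$, replicates 1 and 3 lie in the same cell, and so do replicates 2 and 4.

For independent uniform variables, this event has probability $w=b^{-3|R|-2}$. With $Y_r=\phi(X^i_{t,r})$, define
$$\zeta_t=w^{-1}W_t\,\langle Y_1-Y_2,\,Y_3-Y_4\rangle,\qquad Q(i,j,R)=\frac1n\sum_t\zeta_t .$$
Write $\mu_r=\mu_{i,t}(X_{t-1,r})$, $D=\mu_1-\mu_2$ and $D'=\mu_3-\mu_4$. Then
$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=w^{-1}W_t\langle D,D'\rangle .$$
The indicator $W_t$ involves at most $8d$ variables. Given $\mathcal F_{t-2}$, they are independent and their joint density lies in $[\Gamma^{-1},\Gamma]$.

Suppose that $\mathrm{pa}(i)\subseteq R$. On $\{W_t=1\}$, both $\|D\|$ and $\|D'\|$ are at most $\eta$. Hence
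$$|\mathbb E[\zeta_t\mid\mathcal F_{t-2}]|\le\Gamma\eta^2\le\frac{\Delta}{16\Gamma}.$$

Suppose next that $j\in\mathrm{pa}(i)\subseteq R\cup\{j\}$. Regard $\mu_{i,t}$ as a function of $(x^R,x^j)$, and put
$$D_0=\mu_{i,t}(X^R_{t-1,1},X^j_{t-1,1})-\mu_{i,t}(X^R_{t-1,1},X^j_{t-1,2}).$$
On $\{W_t=1\}$, we have $\|D-D'\|\le2\eta$ and $\|D-D_0\|\le\eta$. Therefore
$$\langle D,D'\rangle\ \ge\ \tfrac12\|D\|^2-\tfrac12\|D-D'\|^2\ \ge\ \tfrac14\|D_0\|^2-3\eta^2 .$$
Under the uniform law, $W_t$ has conditional mean $w$ given $(X^R_{t-1,1},X^j_{t-1,1},X^j_{t-1,2})$, so $W_t\|D_0\|^2$ has mean $w\,s_{ij,t}$. Using the lower density bound for this term and the upper bound for the error term, we get
$$\mathbb E[\zeta_t\mid\mathcal F_{t-2}]\ \ge\ \frac{s_{ij,t}}{4\Gamma}-3\Gamma\eta^2 .$$
By Assumption 2, the time average of the right-hand side is at least $3\Delta/(16\Gamma)$.

Finally, $|\zeta_t|\le2b^{6d}$. Apply Lemma 2 with $\epsilon=\Delta/(16\Gamma)$, and then Lemma 1 with $\theta_0=\Delta/(8\Gamma)$. ∎

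**Proof of Theorem 2.** View $\mathcal G$ as a bipartite graph between regulators and targets. Its degrees are at most $d$. By König's edge-colouring theorem, its edges split into $d$ matchings, some possibly empty. Use these matchings cyclically at the odd times $t=1,3,5,\dots$, and call their edges *active* at those times.

The pairs $(X^j_{t-1},X^i_t)$, with $j\to i$ active at time $t$, are pairwise disjoint. For each of them, draw an independent table from $\pi_1$. Use its first marginal as $f_{j,t-1}$ and its conditional density as $f_{i,t}$. Give every other variable an independent density drawn from $\nu$, with no dependence on the past.

Each edge is active at least $\lfloor n/(2d)\rfloor\ge n/(4d)$ times. Parts 3 and 4 of Lemma 3 then prove statement 1.

By parts 1 and 2 of that lemma, the three observations of an active pair have the same law as if its two variables had independent densities drawn from $\nu$. Thus, for every $\mathcal G$, the triples $(X^i_{t,1},X^i_{t,2},X^i_{t,3})$ are i.i.d. over $(i,t)$, with a law determined by $\nu$. This proves statement 2.

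Under this common law, the probabilities $\mathbb P(\hat{\mathcal G}=\mathcal G)$ sum to at most one over $\mathfrak G_{p,d}$. One of them is at most $1/|\mathfrak G_{p,d}|$, and it is an average of success probabilities over networks with graph $\mathcal G$. This gives the last assertion.

We also check the remark made in Section 3. At even times the genes are independent of each other and of the past. Assumption 4 follows with $\tau=2$. Moreover, if $j\to i$ is active at time $t$ and $j\notin S$, then $\Delta_{i,t}(S)\ge c_0$. This gives Assumption 3. ∎

**Proof of Theorem 3.** There are at most $p(p+1)^{2d}$ triples $(i,S,T)$. By Lemma 5, all the scores are at distance less than $\theta$ from their means, with probability at least $1-\alpha$, as soon as
$$n\ge C'd^3\tau^2\,q\,\theta^{-2}\log(p/\alpha)$$
for an absolute constant $C'$. In view of (2) and $m/3\le q\le m/2$, this follows from the hypothesis.

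On this event, Lemma 4 shows that $\bar U_i(\mathrm{pa}(i),T)<\theta$ for every $T$. It also shows that $\bar U_i(S,\mathrm{pa}(i))>\theta$ for every $S\not\supseteq\mathrm{pa}(i)$.

If $\mathrm{pa}(i)$ is empty, the initial set is never replaced. Otherwise, when Step 2 reaches $T=\mathrm{pa}(i)$, the current set is different from $T$ and is not larger. It does not contain $T$, so it is replaced by $T$. No later replacement occurs. ∎

**Proof of Theorem 4.** Below, $C_k$ denotes constants depending only on $k$.

*Random weights and tables.* Write $k^{d-1}=HM$, where $H\ge1$ and $M\ge k$ are powers of $k$ to be chosen later. Split $\mathcal X^{d-1}$ into $H$ groups of $M$ values. Put
$$\ell=d+3,\qquad\gamma=16\,\ell\Delta/c_0 .$$
If $c$ is small enough, then $\gamma\le1/2$.

Independently in each group, draw $J\in\{1,\dots,M\}$ with $\mathbb P(J=j)=2^{-j}$ for $j\ge2$, and with the remaining mass on $1$. Draw a uniform subset $B$ of $J$ values of the group. Give each value $z$ of the group the probability
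$$w(z)=\frac1H\Big(\frac\gamma M+\frac{1-\gamma}{J}\,\mathbf 1\{z\in B\}\Big).$$
Then attach an independent table $\Pi_z$ to each $z$. In the *null version*, all tables come from $\pi_0$. In the *alternative version*, the tables of the values outside $B$ come from $\pi_1$, and the others from $\pi_0$.

*The networks.* A *module* consists of a set $Z$ of $d-1$ genes and two further genes $a,b$. Divide the times $1,\dots,n$ into $\lfloor n/\ell\rfloor$ blocks of length $\ell$ and a remainder. For each block, draw new weights and tables, shared by all replicates. The block runs as follows, any gene not mentioned at a step being drawn uniformly.

- At step 1, all genes are uniform.
- At step 2, every gene of the module equals the sum, modulo $k$, of the previous levels of the genes of $Z$.
- At step $2+l$, for $1\le l\le d-1$, the first $l-1$ genes of $Z$ keep their levels. The $l$-th is drawn from its conditional law under $w$ given those levels. After these steps, $Z$ holds a value $z$ with law $w$.
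- At step $d+2$, the genes of $Z$ keep their levels, and $a$ is drawn from the first marginal of $\Pi_z$.
- At step $d+3$, gene $b$ is drawn from the conditional density of $\Pi_z$ given the previous level of $a$.

Take $L=\lfloor p/(d+1)\rfloor$ independent modules. The remaining genes are uniform noise, as are all genes at time $0$ and after the last block. For $1\le u\le L$, let $\mathbb P_u$ be the marginal law of the data when module $u$ uses the alternative version in every block and the others use the null version. Under $\mathbb P_0$, all modules use the null version.

*Verification of the assumptions.* Every gene of a module has parent set $Z$, except that $b$ also has parent $a$ if some table comes from $\pi_1$. The in-degree is at most $d$. Step 1 erases the past, so Assumption 4 holds with $\tau=\ell$.

For a gene $i$ of the module and $S\not\supseteq Z$, step 2 gives $\Delta_{i,t}(S)=1-1/k$. There are at least $n/(2\ell)$ blocks, so the time average is at least $1/(4\ell)\ge\Delta$.

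It remains to consider gene $b$ of module $u$, with $S\supseteq Z$ and $a\notin S$. At step $d+2$, gene $a$ is independent of all other genes given $Z$. By Lemma 3, each group with $J=1$ therefore contributes at least $c_0\gamma/(2H)$ to $\Delta_{b,t}(S)$ at step $d+3$.

We have $\mathbb P(J=1)\ge1/2$, and $n\ge Cd$ ensures at least $40$ blocks. By Hoeffding's inequality, with probability at least $0.99$, at least a quarter of the (block, group) pairs have $J=1$. The time average is then at least $c_0\gamma/(16\ell)=\Delta$.

Thus, with probability at least $0.99$, the network satisfies the assumptions and its graph determines $u$. The given estimator identifies $u$ with probability at least $0.49$. Since $p\ge Cd^2$, we may assume $L\ge\sqrt p\ge2^{10}$. Fano's inequality yields
$$\max_u\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\ \ge\ \tfrac16\log p. \tag{5}$$

*Reduction to one group.* Only module $u$ contributes to the divergence, and its blocks are independent. In a block, each replicate provides a triple $(z,x,y)$, where $z$ has law $w$ and $(x,y)$ has density $\Pi_z$. All other observations are functions of these triples and of noise which has the same law in both versions.

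The groups containing the $m$ values $z$ are i.i.d. uniform, whatever the weights and tables. Given these labels, the data from different groups are independent. Consequently
$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le\frac n\ell\,H\;\mathbb E[\mathcal K_N],\qquad N\sim\mathrm{Bin}(m,1/H), \tag{6}$$
where $\mathcal K_N$ is the divergence between the alternative and null laws of $N$ triples from one group.

*Divergence within a group.* Let $\mathbf z=(z_1,\dots,z_N)$. The pair $(B,\mathbf z)$ has the same law in both versions. Given this pair, the densities of the $N$ pairs $(x,y)$ lie in $[3^{-N},2^N]$. In particular $\mathcal K_N\le N\log6$. For any choice of $H$ and $M$, inequalities (5) and (6) then give $nm\ge c\log p$.

For the sharper bound, let $F$ be the event that some value outside $B$ appears at least four times in $\mathbf z$. Outside $F$, the two densities given $(B,\mathbf z)$ coincide, by Lemma 3. Hence the two densities given $\mathbf z$ alone differ pointwise by at most $2^N\mathbb P(F\mid\mathbf z)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get
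$$\mathcal K_N\le12^N\,\mathbb E\big[\mathbb P(F\mid\mathbf z)^2\big].$$

The law of $(B,\mathbf z)$ is invariant under permutations of the $M$ values. So $\mathbb P(F\mid\mathbf z)$ depends only on the partition $\mathcal P$ of $\{1,\dots,N\}$ defined by equality of the $z_r$. It follows that
$$\mathbb E\big[\mathbb P(F\mid\mathbf z)^2\big]=\sum_{\mathcal P}\frac{\mathbb P(F,\mathcal P)^2}{\mathbb P(\mathcal P)}\le\frac{\mathbb P(F)^2}{\min_{\mathcal P}\mathbb P(\mathcal P)},$$
where $\mathcal P$ ranges over the partitions with at most $M$ parts.

A partition with $j$ parts occurs when $J=j$ and its parts fall, in a prescribed order, on the values of $B$. This has probability at least $2^{-j}(2j)^{-N}\ge(4\min(N,M))^{-N}$. A union bound also gives
$$\mathbb P(F)\le\binom N4M\Big(\frac\gamma M\Big)^4\le\frac{2^N\gamma^4}{M^3}.$$
Altogether,
$$\mathcal K_N\le\big(192\min(N,M)\big)^N\,\gamma^8M^{-6}. \tag{7}$$

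*Choice of $H$.* Assume that $m\le K$. Let $H_0$ be the smallest power of $k$ which is at least $1100m$, and take $H=\min(H_0,k^{d-2})$.

If $H=H_0$, then $\mathbb P(N=j)\le(m/H)^j/j!$ and $j^j\le e^jj!$ give
$$\mathbb E\big[(192N)^N\big]\le\sum_{j\ge0}(192\,e\,m/H)^j\le2 .$$
Otherwise $M=k$ and $m/H\le k^2$, so that $\mathbb E[(192k)^N]\le e^{192k^3}$.

In both cases $H\le1100km$. Combining (6), (7) and $M=K/(kH)$, we obtain
$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le C_k\,\frac n\ell\,\frac{m^7\gamma^8}{K^6}\le C_k\,d^7\,\frac{n\,m^7\Delta^8}{K^6}.$$
Comparison with (5) completes the proof. ∎

### A.3 Proofs of Propositions 1 and 2

**Proof of Proposition 1.**

*Three replicates suffice.* Denote the three series by $X_{(1)},X_{(2)},X_{(3)}$. The orthonormal contrasts
$$Z=\frac{X_{(1)}-X_{(2)}}{\sqrt2},\qquad Z'=\frac{X_{(1)}+X_{(2)}-2X_{(3)}}{\sqrt6}$$
are independent copies of the process with all $B_t=0$. Stacking the times gives $Z=(I-\mathbf A)^{-1}\varepsilon$, where the block subdiagonal matrix $\mathbf A$ has norm at most $1-1/\kappa$. The covariance matrix of $Z$ thus has its eigenvalues in $[1/(4\kappa),\kappa^3]$. In this paragraph, $c$ and $C$ are positive constants depending only on $(d,\kappa)$.

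For $0<h\le1$, define
$$g_t(Z)=h^{-|R|}\,e^{-|Z^R_{t-1}|^2/(2h^2)}\sin(Z^j_{t-1})\sin(Z^i_t),\qquad Q(i,j,R)=\frac1n\sum_tg_t(Z)\,g_t(Z').$$
The mean of $Q$ is $\frac1n\sum_t(\mathbb Eg_t)^2$.

Weighting the law of $Z$ by the exponential factor amounts to conditioning on $Z^R_{t-1}+hG=0$, where $G$ is an independent standard Gaussian vector. Under the weighted law, $(Z^j_{t-1},Z^i_t)$ is centered Gaussian, with variances $v_1,v_2\in[1/(4\kappa),\kappa^3]$ and some covariance $\omega_t$. Hence
$$\mathbb Eg_t=\det\big(h^2I+\mathrm{Cov}(Z^R_{t-1})\big)^{-1/2}\,e^{-(v_1+v_2)/2}\sinh\omega_t ,$$
so that $c\,\omega_t^2\le(\mathbb Eg_t)^2\le C\omega_t^2$.

Under the weighted law, $Z^R_{t-1}$ has covariance at most $h^2I$, and the noise at time $t$ is still independent of $Z_{t-1}$. The rows of $A_t$ have norm at most one. If $\mathrm{pa}(i)\subseteq R\cup\{j\}$, it follows that
$$|\omega_t-a_{ij,t}v_1|\le h\sqrt{v_1}.$$
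Thus $0\le\mathbb EQ\le Ch^2$ if $\mathrm{pa}(i)\subseteq R$, whereas $\mathbb EQ\ge c\Delta-Ch^2$ if $j\in\mathrm{pa}(i)\subseteq R\cup\{j\}$. Fix $h$ such that $Ch^2\le c\Delta/4$.

Each summand of $Q$ is a Lipschitz function of the data at two consecutive times. So $Q$ has Lipschitz constant $O(n^{-1/2})$ as a function of $(Z,Z')$. Gaussian concentration and Lemma 1, with $\theta_0=c\Delta/2$, show that three replicates suffice.

*Computation.* Fix $i$, and consider the $p+1$ variables $Z^i_t$ and $Z^j_{t-1}$, $j\in P$. For two of them, let $\Omega$ be the time average of their squared covariance. The score above, applied to this pair with $R=\emptyset$, has mean between $c\,\Omega$ and $C\Omega$, and concentrates in the same way.

Put $\epsilon=\Delta/(64\kappa^2d^2)$. Join two variables if their score exceeds $c\epsilon/2$. With the required probability, all these scores are within $c\epsilon/4$ of their means. The resulting graph then contains every pair with $\Omega>\epsilon$, and only pairs with $\Omega\ge c\epsilon/(4C)$. The squared entries in a row of the covariance matrix sum to at most $\kappa^6$, so the degrees of this graph are bounded by a constant.

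Let $D$ be the set of parents of $i$ which are not connected to the target by a path passing through parents only. Put $D'=\mathrm{pa}(i)\setminus D$. The normal equations read
$$\mathrm{Cov}(Z^D_{t-1})\,a_{iD,t}=\mathrm{Cov}\big(Z^D_{t-1},\ Z^i_t-a_{iD',t}\cdot Z^{D'}_{t-1}\big).$$
The right-hand side involves at most $d^2$ pairs, each with $\Omega\le\epsilon$. Therefore
$$\frac1n\sum_t|a_{iD,t}|^2\le32\kappa^2d^2\epsilon<\Delta,$$
which forces $D=\emptyset$.

All parents thus lie within distance $d$ of the target, in a set of bounded size. We apply Lemma 1 to this set, and stop with an arbitrary answer if the degree bound fails. The pair scores cost $O(np^2)$ operations in total, and the remaining scores cost $O(np)$.

*Two replicates do not suffice.* Let the pairs $(X^1_{t-1},X^2_t)$, $1\le t\le n$, be independent with laws $\mathcal N(b_t,\Sigma_t)$. Let all other variables be independent standard Gaussians. Draw i.i.d. uniform angles $\vartheta_t$, and compare the two choices
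$$\Sigma_t^{(0)}=\Big(1+\frac{\cos\vartheta_t}4\Big)I,\qquad\Sigma_t^{(1)}=I+\frac14\begin{pmatrix}\cos\vartheta_t&\sin\vartheta_t\\ \sin\vartheta_t&-\cos\vartheta_t\end{pmatrix}.$$
In both cases, draw $b_t$ from $\mathcal N(0,I-\Sigma_t/2)$, independently over $t$.

The first network has no edge. The second has the single edge $1\to2$, with $a_{21,t}=\sin\vartheta_t/(4+\cos\vartheta_t)$. All noise variances lie in $[3/4,5/4]$, and $|a_{21,t}|\le1/3$. Since $\mathbb Ea_{21,t}^2\ge1/50$, the second network belongs to the class with probability $1-o(1)$.

For one pair, consider the sum and the difference of the two replicates, both divided by $\sqrt2$. Given $\Sigma_t$, they are independent, with laws $\mathcal N(0,2I)$ and $\mathcal N(0,\Sigma_t)$. For a vector $u$ with polar angle $\psi$,
$$u^\top\Sigma^{(1)}_tu=|u|^2\Big(1+\frac{\cos(\vartheta_t-2\psi)}4\Big),$$
which has the same law as $u^\top\Sigma^{(0)}_tu$. The two mixtures of the laws $\mathcal N(0,\Sigma_t)$ therefore have the same characteristic function. (This identity is an instance of Ásgeirsson's mean value theorem.) The data have the same law in both cases, so the two error probabilities sum to at least one. ∎

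**Proof of Proposition 2.** Define $Q(i,j,R)$ as the time average of
$$\zeta_t=\mathbf 1\{X^R_{t-1,1}=X^R_{t-1,2}\}\,(X^j_{t-1,1}-X^j_{t-1,2})\,(X^i_{t,1}-X^i_{t,2}).$$
Suppose that $\mathrm{pa}(i)\subseteq R\cup\{j\}$. Let $\delta_t(z)$ be the change in the conditional probability of $X^i_t=1$ when gene $j$ goes from $0$ to $1$ and the genes of $R$ have levels $z$. Then
$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=\mathbf 1\{X^R_{t-1,1}=X^R_{t-1,2},\ X^j_{t-1,1}\ne X^j_{t-1,2}\}\;\delta_t(X^R_{t-1,1}).$$
This vanishes if $j\notin\mathrm{pa}(i)$. Otherwise it always has the same sign.

In the latter case, $s_{ij,t}$ is the uniform average of $\delta_t^2$, which is at most that of $|\delta_t|$. By Assumption 1, the time average of $\mathbb E[\zeta_t\mid\mathcal F_{t-2}]$ has absolute value at least $\kappa^{-4d}4^{-d}\Delta$. Lemmas 2 and 1, with $\epsilon=\theta_0$ equal to half of this number, show that two replicates suffice.

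For one replicate, use the tables $\Pi_\beta$ of Lemma 3 on the independent pairs $(X^1_{t-1},X^2_t)$, and let all other variables be uniform. The choice $\beta=(0,0,1/16)$ at every time gives a sign-constant edge of strength at least $c_0$. The choice $\beta=(s_t/4,s_t/4,1/16)$, with independent uniform signs $s_t$, gives product tables and hence no edge. The mean table is the same in both cases, so a single series has the same law. ∎
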